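# A Short Proof of Compatible Reward Identification from Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences between trajectories let a reinforcement learning agent obtain a reward function without an expert writing one down. Drago, Mussi, and Metelli (2026) showed that, under the Bradley-Terry model, polynomially many queries suffice to find a nearly-optimal *query basis* and to recover the reward on the whole state-action space. We give a short proof of this result. First, we show that approximately sorting the state-action pairs already yields a nearly-optimal basis, so that no elimination procedure or gap analysis is needed. Then, we recover the reward by adding log-odds along the basis. This attains the original guarantees with fewer queries. Finally, we prove the theorem for the original algorithms in about one page. Hoeffding's inequality is the only outside result we use.

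## 1. Introduction

A reinforcement learning task is specified by its reward function, and good reward functions are hard to design. A common alternative is to ask a human which of two trajectories is better (Christiano et al., 2017). In the *Bradley-Terry* model (BT, Bradley & Terry, 1952), the human prefers $\tau$ to $\tau'$ with probability

$$\mathbb P(\tau\succ\tau')=\sigma\big(u(\tau)-u(\tau')\big),\qquad \sigma(z):=\frac1{1+e^{-z}},\tag{1}$$

where $u$ is the return under an unknown reward. *Compatible reward identification* asks for a reward that is accurate everywhere, up to the ambiguity inherent in Equation (1).

Drago et al. (2026) solve this problem in two phases. Their procedure $\lambda$-`SQE` selects a good set of queries (their Theorem 5.5), and their algorithm `SERE` samples that set to estimate the reward (their Theorem C.1). Together, these two statements form their main result, which we recall as Theorem 3.1. Its proof, the only one we know of, combines an elimination analysis, the spectrum of a tridiagonal matrix, two Taylor expansions, and a comparison of discard times with stopping times.

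**Original Contributions.** After two short lemmas (Section 3), we give two arguments, which can be read independently.

- In Section 4, we obtain both guarantees from *merge sort*. An optimal basis must cross every cut of the sorted list, so neighbors in the list are nearly as good to compare as the queries of that basis. The cost of finding the basis then depends neither on the gaps nor on the optimal index. The leading term of the overall bound drops from $S^4A^4$ to $S^3A^3$.
- In Section 5, we prove the theorem for $\lambda$-`SQE` and `SERE` themselves. One chain of inequalities controls both phases. The spectral computation, the Taylor expansions, and the comparison of times are not needed.

Appendix A contains the proofs for these two sections. Appendix B discusses earlier work and the ideas we take from it.

## 2. Setting

This section recalls the model of Drago et al. (2026).

**Notation.** We write $f(z):=z(1-z)$. This function is $1$-Lipschitz on $[0,1]$, and $(\sigma^{-1})'=1/f$. The symbol $\widetilde O$ hides constants and logarithmic factors in the parameters other than $\delta$. Inside it, $\ln(1/\delta)$ is read as at least $1$. We use the inequality of Hoeffding (1963): if $\widehat p$ is the mean of $m$ independent Bernoulli$(p)$ variables and $s>0$, then $\Pr(\widehat p\ge p+s)$ and $\Pr(\widehat p\le p-s)$ are each at most $e^{-2ms^2}$.

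**Markov Decision Processes.** There are $S$ states, $A$ actions, and $H$ stages. We call the $n:=SA\ge2$ state-action pairs *items*. A trajectory is a sequence $\tau=(x_1,\dots,x_H)$ of items, with return $u(\tau)=\sum_h r_h^*(x_h)$. We need no bound on the unknown reward $r^*$.

**Preference Generation.** The learner may present any two trajectories and receives an independent answer drawn according to Equation (1). The *query complexity* is the number of answers it collects.

## 3. Queries and Learning Problem

This section states the theorem to be proved and the two lemmas shared by both arguments.

**Queries.** Fix a stage $h$ and drop it from the notation. The query $q=(x,y)$ compares two trajectories that contain items $x$ and $y$ at stage $h$ and agree elsewhere. Its answer has mean and variance

$$p_q:=\sigma\big(r^*(x)-r^*(y)\big),\qquad V_q:=f(p_q).$$

With one orientation fixed for each pair, the query set $\mathcal Q$ is the edge set of the complete graph on the items. A set of queries determines $r^*$ up to a constant exactly when it connects all items. Thus, a *basis* is a spanning tree, and a *chain* is a spanning path.

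For any weights $(Z_q)$ and any basis $I$, we write $Z(I):=\min_{q\in I}Z_q$. The *index* of $I$ is $V(I)$. Let $\mathcal Q^*$ be a basis of maximum index $V_*$. A basis is *$\lambda$-optimal* if $V_*\le(1+\lambda)V(I)$. The *gap* of a query is $\Delta_q:=V_*-\max_{I\ni q}V(I)$.

**Learning Problem.** Two rewards induce the same preferences exactly when they differ by a constant at each stage. An algorithm is *$(\varepsilon,\delta)$-PAC* if, with probability at least $1-\delta$, the class of its output $\widehat r$ is within Hausdorff distance $\varepsilon$ of the class of $r^*$ in the sup norm. The two classes are translates of one subspace. It therefore suffices that, at each stage, $\widehat r-r^*$ is within $\varepsilon$ of a constant, in which case we call $\widehat r$ *$\varepsilon$-accurate* at that stage.

All algorithms are described for one stage. To solve the full problem, we run them on each stage with $\delta/H$ in place of $\delta$. In bounds that involve $H$, $V_*$ is the smallest optimal index over the stages. As in the original, query bounds hold on the same high-probability event as correctness.

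**Theorem 3.1** (Drago et al., 2026, Theorems 5.5 and C.1). *Let $\lambda,\varepsilon>0$ and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, $\lambda$-`SQE` returns a $\lambda$-optimal basis with query complexity*

$$\widetilde O\left(\sum_{q\in\mathcal Q}\min\left\{\frac{\ln(1/\delta)}{\Delta_q^2},\frac{(2+\lambda)^2\ln(1/\delta)}{\lambda^2V_*^2}\right\}\right).\tag{2}$$

*(ii) For $\lambda<3/2$, `SERE` is $(\varepsilon,\delta)$-PAC with query complexity*

$$\widetilde O\left(\frac{n^4H(2+\lambda)^2\ln(1/\delta)}{\varepsilon^2(2-3\lambda/2)^2V_*^2}+\frac{n^2H(2+\lambda)^2\ln(1/\delta)}{\lambda^2V_*^2}\right).\tag{3}$$

*For $\lambda$ of order $\varepsilon/n$, its query complexity is $\widetilde O\big(n^4H\ln(1/\delta)/(\varepsilon^2V_*^2)\big)$.*

**Confidence Intervals.** Think of the answers to each query as an infinite sequence drawn in advance. *Fresh* answers come from new, independent sequences. Let $\widehat p_q(t)$ be the mean of the first $t$ answers to $q$, and put

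$$\beta_t:=\sqrt{\frac{\ln(4n(n-1)t^2/\delta)}{2t}}.$$

Let $L_q(t)$ and $U_q(t)$ be the minimum and maximum of $f$ on $[\widehat p_q(t)-\beta_t,\widehat p_q(t)+\beta_t]\cap[0,1]$. Let $\mathcal E$ be the event that $|\widehat p_q(t)-p_q|\le\beta_t$ for all $q$ and $t$. Since $f$ is $1$-Lipschitz, on $\mathcal E$ we have

$$L_q(t)\le V_q\le U_q(t)\le L_q(t)+2\beta_t.\tag{4}$$

**Lemma 3.2** (Confidence Radius). *We have $\Pr(\mathcal E)\ge1-\delta/2$. Moreover, for $\gamma\in(0,1]$, we have $\beta_t<\gamma$ whenever $t\ge N(\gamma):=\lceil2\gamma^{-2}\ln(4n/(\delta\gamma^2))\rceil$.*

*Proof.* By Hoeffding's inequality, $\mathcal E$ fails with probability at most $\binom n2\sum_t2e^{-2t\beta_t^2}=\frac\delta4\sum_tt^{-2}<\frac\delta2$. For $t\ge N(\gamma)$, using $\ln z<z$,

$$t\beta_t^2\le\ln\frac{2nt}\delta=\ln\frac{4n}{\delta\gamma^2}+\ln\frac{\gamma^2t}2<\frac{\gamma^2t}2+\frac{\gamma^2t}2.\qquad\square$$

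**Reward Recovery.** Fix an item $x_0$. Given a basis $I$ and estimates $\widehat p_q\in[0,1]$, define $\widehat r$ by

$$\widehat r(x_0)=0,\qquad \widehat r(x)-\widehat r(y)=\sigma^{-1}(\widehat p_q)\quad\text{for all }q=(x,y)\in I.\tag{5}$$

The solution is unique because $I$ is a tree. If some $\widehat p_q\in\{0,1\}$, we let $\widehat r$ be arbitrary. Throughout, $\eta:=\varepsilon/(n+\varepsilon)$.

**Lemma 3.3** (From a Basis to a Reward). *If $|\widehat p_q-p_q|\le\eta V_q$ for all $q\in I$, then $\widehat r$ is $\varepsilon$-accurate.*

*Proof.* Between $p_q$ and $\widehat p_q$, we have $f\ge(1-\eta)V_q>0$. The mean value theorem gives

$$|\sigma^{-1}(\widehat p_q)-\sigma^{-1}(p_q)|\le\frac{\eta}{1-\eta}=\frac\varepsilon n.$$

The path in $I$ from $x_0$ to any item $x$ has fewer than $n$ edges. Summing along it gives $|\widehat r(x)-r^*(x)+r^*(x_0)|\le\varepsilon$. $\square$

## 4. Identification by Sorting

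This section attains both guarantees of Theorem 3.1 with a simpler algorithm. Let

$$d:=\lceil\log_2n\rceil,\qquad m:=\left\lceil\frac{8d^2(2+\lambda)^2}{\lambda^2}\ln\frac{2nd}\delta\right\rceil.$$

> **Algorithm 1:** `SortAndEstimate`.
>
> 1. Merge sort the items in increasing order, deciding each comparison by the majority of $m$ fresh answers and breaking ties arbitrarily. Let $I$ be the chain joining consecutive items.
> 2. For each $q\in I$, collect fresh answers until their number $t$ satisfies $\beta_t\le\eta L_q(t)$. Set $\widehat p_q:=\widehat p_q(t)$.
> 3. Return $\widehat r$ from Equation (5).

**Theorem 4.1** (Basis Identification – Sorting). *Let $\lambda>0$. Step 1 uses at most $ndm$ queries, and its chain is $\lambda$-optimal with probability at least $1-\delta/2$.*

The reason is that an additive error in the rewards changes a variance only by a multiplicative factor. A rough ordering therefore suffices, however small $V_*$ is.

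The cost $ndm=\widetilde O\big(n(2+\lambda)^2\ln(1/\delta)/\lambda^2\big)$ is within the bound of Equation (2) on every instance. Indeed, the $n-1$ queries of $\mathcal Q^*$ have zero gap, so they alone contribute $(n-1)(2+\lambda)^2\ln(1/\delta)/(\lambda^2V_*^2)$ to that sum, and $V_*\le1/4$.

**Theorem 4.2** (Overall Query Complexity – Sorting). *Let $\lambda\in(0,3/2)$ and $\varepsilon>0$. Algorithm 1 is $(\varepsilon,\delta)$-PAC with query complexity*

$$\widetilde O\left(\left(\frac{n^3}{\varepsilon^2V_*^2}+\frac n{V_*^2}+\frac n{\lambda^2}\right)H\ln(1/\delta)\right).\tag{6}$$

Since $|2-3\lambda/2|\le2+\lambda$, the first term is covered by the first term of Equation (3). The other two are covered by its second term. No tuning is needed, as one may take $\lambda=1$.

## 5. Identification by Elimination

This section proves Theorem 3.1 for the two algorithms it names, both due to Drago et al. (2026).

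> **Algorithm 2:** $\lambda$-`SQE`. Start from $\mathcal X:=\mathcal Q$. In rounds $t=1,2,\dots$:
>
> 1. Ask each $q\in\mathcal X$ once. Compute $L_q:=L_q(t)$ and $U_q:=U_q(t)$.
> 2. Let $\underline V$ be the maximum of $L(I)$ over bases $I\subseteq\mathcal X$.
> 3. Go through $\mathcal X$, deleting $q$ if $U(I)<\underline V$ for every basis $I$ with $q\in I\subseteq\mathcal X$.
> 4. Let $I_L\subseteq\mathcal X$ be a basis with $L(I_L)=\underline V$. Let $\overline V$ be the maximum of $U(I)$ over bases $I\subseteq\mathcal X$.
> 5. Return $I_L$ if $\overline V\le(1+\lambda)\underline V$, or if a deletion has reduced $\mathcal X$ to a basis.

Since $U\ge L$, a basis attaining $\underline V$ survives Step 3, so Step 4 is well defined. Appendix A.5 lists the conventions under which we read the original pseudocode.

**Theorem 5.1** (Basis Identification – Elimination). *Let $\lambda>0$. On $\mathcal E$, $\lambda$-`SQE` returns a $\lambda$-optimal basis and asks each query $q$ at most $N(\gamma_q)$ times, where*

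$$\gamma_q:=\max\left\{\frac{\Delta_q}4,\frac{\lambda V_*}{2(1+\lambda)}\right\}.$$

Summing over $q$ gives Equation (2), and hence Theorem 3.1(i).

> **Algorithm 3:** `SERE`.
>
> 1. Run $\lambda$-`SQE`. Let $I_L$ be its output and $t$ its last round. Set $W:=\min_{q\in I_L}f(\widehat p_q(t))-\beta_t^2$.
> 2. For each $q\in I_L$, let $\widehat p_q$ be the mean of $M:=\lceil26(1+n^3/\varepsilon^2)\ln(4n/\delta)/W^2\rceil$ fresh answers.
> 3. Return $\widehat r$ from Equation (5).

**Theorem 5.2** (Overall Query Complexity – Elimination). *Let $\lambda\in(0,3/2)$ and $\varepsilon>0$. `SERE` is $(\varepsilon,\delta)$-PAC with query complexity*

$$\widetilde O\left(\left(\frac{n^4}{\varepsilon^2}+\frac{n^2}{\lambda^2}\right)\frac{H\ln(1/\delta)}{V_*^2}\right).\tag{7}$$

This implies both claims of Theorem 3.1(ii), and it removes the singularity at $\lambda=4/3$. The proof rests on one observation: when exploration stops, $W$, $V(I_L)$, and $V_*$ are within a factor $5$ of one another.

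## 6. Conclusions

Under the BT model, finding a nearly-optimal query basis reduces to approximate sorting, and turning a basis into a reward takes one application of the mean value theorem. These two facts give the guarantees of Drago et al. (2026) with fewer queries. The second also leads to a short analysis of their own algorithms.

**Future Work.** We have favored short arguments over sharp rates, and we do not claim that Equation (6) is optimal. Determining the best joint dependence on $n$ and $V_*$ is a natural next step.

## A. Omitted Proofs

### A.1. Proof of Theorem 4.1

Merge sort has $d$ levels with at most $n$ comparisons each, which gives the query bound. Put $\kappa:=\ln(1+\lambda)/(2d)$.

*Comparisons.* If two rewards differ by more than $\kappa$, each answer favors the better item with probability at least $\sigma(\kappa)$. By concavity of $\sigma$ on $[0,\infty)$,

$$\sigma(\kappa)-\frac12\ge\frac{\sigma(2d\kappa)-1/2}{2d}=\frac{\lambda}{4d(2+\lambda)}.$$

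By Hoeffding's inequality and the choice of $m$, such a comparison is wrong with probability at most $\delta/(2nd)$, conditionally on the past. Hence, with probability at least $1-\delta/2$, we have $r^*(x)\le r^*(y)+\kappa$ whenever $x$ is judged to be below $y$. Assume this from now on.

*Merging.* Call a list *$c$-sorted* if $r^*(x)\le r^*(y)+c$ whenever $x$ precedes $y$. Merging two $c$-sorted lists gives a $(c+\kappa)$-sorted list. Indeed, the order within each list is preserved. If $x$ is output before an item $y$ of the other list, then $x$ was judged to be below the current head $y'$ of that list, so $r^*(x)\le r^*(y')+\kappa\le r^*(y)+c+\kappa$. Thus, the final list $x_1,\dots,x_n$ is $d\kappa$-sorted.

*Cuts.* Fix $i<n$. Being connected, $\mathcal Q^*$ has an edge between some $x_j$ and $x_k$ with $j\le i<k$. Let $g:=|r^*(x_k)-r^*(x_j)|$. Since the list is $d\kappa$-sorted,

$$-d\kappa\le r^*(x_{i+1})-r^*(x_i)\le r^*(x_k)-r^*(x_j)+2d\kappa.$$

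Therefore $|r^*(x_{i+1})-r^*(x_i)|\le g+\ln(1+\lambda)$.

A query whose rewards differ by $z\ge0$ has variance $\sigma'(z)$, which decreases in $z$. Moreover, $\sigma'(z)=e^{-z}\sigma(z)^2$, and $\sigma$ is increasing. So the query joining $x_i$ and $x_{i+1}$ has variance at least

$$\sigma'\big(g+\ln(1+\lambda)\big)\ge\frac{\sigma'(g)}{1+\lambda}\ge\frac{V_*}{1+\lambda}.\qquad\square$$

### A.2. Proof of Theorem 4.2

Consider one stage. With probability at least $1-\delta$, the chain is $\lambda$-optimal and $\mathcal E$ holds for the answers of Step 2. When the sampling of $q$ stops, $|\widehat p_q-p_q|\le\beta_t\le\eta L_q(t)\le\eta V_q$. By Lemma 3.3, $\widehat r$ is $\varepsilon$-accurate.

Since $L_q(t)\ge V_q-2\beta_t$ and $\eta<1$, sampling has stopped once $3\beta_t\le\eta V_q$. As $V_q\ge V_*/(1+\lambda)\ge V_*/3$, the stage costs at most $ndm+nN(\eta V_*/9)$ queries. We now substitute $1/\eta=1+n/\varepsilon$, replace $\delta$ by $\delta/H$, and sum over the stages to obtain Equation (6). $\square$

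### A.3. Proof of Theorem 5.1

Assume $\mathcal E$. As long as $\mathcal Q^*\subseteq\mathcal X$, Equation (4) gives $U(\mathcal Q^*)\ge V_*\ge\underline V$, so Step 3 cannot delete a query of $\mathcal Q^*$. Hence $\mathcal Q^*\subseteq\mathcal X$ throughout, and Equation (4) yields, in every round,

$$\underline V\le V(I_L)\le V_*\le\overline V\le\underline V+2\beta_t.\tag{8}$$

If the algorithm stops with $\overline V\le(1+\lambda)\underline V$, then $I_L$ is $\lambda$-optimal by Equation (8). If it stops because $\mathcal X$ is a basis, then $I_L=\mathcal X=\mathcal Q^*$.

Suppose that $q$ is asked in round $t+1$. Two things then happened in round $t$.

- The query survived, so some basis $I\ni q$ had $U(I)\ge\underline V$. Thus $V(I)\ge\underline V-2\beta_t\ge V_*-4\beta_t$, and so $\Delta_q\le4\beta_t$.
- The algorithm did not stop, so $\lambda(V_*-2\beta_t)\le\lambda\underline V<\overline V-\underline V\le2\beta_t$.

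Together, these give $\beta_t\ge\gamma_q$. By Lemma 3.2, $t<N(\gamma_q)$. $\square$

### A.4. Proof of Theorem 5.2

Consider one stage, assume $\mathcal E$, and look at the last round $t$ of $\lambda$-`SQE`.

We claim that $\overline V\le5\underline V$. This is clear if $\overline V\le(1+\lambda)\underline V$. Otherwise, a deletion occurred in this round, so some query $q$ had $U_q<\underline V\le1/4$. Its confidence interval misses $1/2$, and by symmetry we may suppose that $z:=\widehat p_q(t)+\beta_t<1/2$. Then $\underline V>f(z)\ge z/2\ge\beta_t/2$, and the claim follows from Equation (8).

In particular, $\underline V>0$, so the confidence intervals of the queries $q\in I_L$ lie inside $(0,1)$. For these queries,

$$f(\widehat p_q(t))-\beta_t^2=\frac{f(\widehat p_q(t)-\beta_t)+f(\widehat p_q(t)+\beta_t)}2\in[L_q,U_q].$$

Taking minima over $I_L$ gives $\underline V\le W\le\overline V$. Thus $W$, $V(I_L)$, and $V_*$ all lie in $[\underline V,5\underline V]$.

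Now condition on the exploration phase. Since $\eta^{-2}\le2(1+n^2/\varepsilon^2)$, we have $M\eta^2W^2\ge13\ln(4n/\delta)$. Also, $V_q\ge W/5$ for all $q\in I_L$. By Hoeffding's inequality, the hypothesis of Lemma 3.3 fails with probability at most

$$2n\exp(-2M\eta^2W^2/25)\le\delta/2.$$

Hence, with probability at least $1-\delta$, $\mathcal E$ holds and $\widehat r$ is $\varepsilon$-accurate.

By Theorem 5.1, the stage costs at most $n^2N\big(\lambda V_*/(2+2\lambda)\big)+nM$ queries. We now use $W\ge V_*/5$, replace $\delta$ by $\delta/H$, and sum over the stages to obtain Equation (7). $\square$

### A.5. Conventions for the Original Algorithms

Algorithms 2 and 3 restate Algorithms 1 and 3 of Drago et al. (2026), with their subroutine `BestBasis` replaced by the maximization it performs. We read their pseudocode as follows.

- **Output.** They return an unspecified basis in $\mathcal X$. We return $I_L$, the one that the stopping test certifies. The choice matters, because the test can fire before any deletion, when $\mathcal X$ still contains every basis.
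- **Indices.** The optimistic and pessimistic indices are minima of $U$ and $L$, as in their Equation (45). We clip intervals to $[0,1]$ and clear the denominator in the stopping test, so that a nonpositive $\underline V$ cannot trigger it.
- **Two items.** Our second exit requires a deletion, which is automatic for $n\ge3$. For $n=2$, their exit returns the only basis after one answer. Theorem 3.1(i) is then trivial, but `SERE` would have no usable estimate of $V_*$.
- **Budget.** They specify $M=\widetilde O\big(n^3\ln(1/\delta)/(\varepsilon^2W^2)\big)$, with $W$ as printed in Line 3 of their algorithm. We fix the hidden factors. The summand $1$ in our $M$ matters only for $\varepsilon\gg n^{3/2}$, where their Lemma 5.2 carries an additional exponential factor.

## B. Related Works

This appendix records where the ingredients of our proofs come from.

**Sorting from Noisy Comparisons.** Drago et al. (2026) remark that the exactly sorted chain is an optimal basis. Step 1 of Algorithm 1 is a fixed-sample version of the `Merge-Rank` algorithm of Falahatgar et al. (2017). The additive growth of the error under merging, which we reprove, is Lemma 16 in the arXiv version of their paper. Maystre & Grossglauser (2017) also use sorting to select BT comparisons, and cut arguments are classical for bottleneck spanning trees (see, e.g., Camerini, 1978). What we add is the observation that an approximately sorted chain is $\lambda$-optimal, which makes the search over bases unnecessary.

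**Estimation along Trees.** Li et al. (2022, Propositions 3 and 4) analyze sums of empirical log-odds on fixed paths and trees. Their finer analysis has a better dependence on the path length than Lemma 3.3. The closest precedent for Algorithm 1 as a whole is Chierichetti et al. (2026), who learn multinomial logit models by sorting approximately and then estimating weight ratios along a forest. They mention the sorted path as the most natural design and replace it to obtain optimal rates for their error measures, which differ from ours. The stopping rule of Step 2 is a standard way to reach relative accuracy (see, e.g., Mnih et al., 2008).

**Elimination Methods.** Maximizing the index over bases is an instance of pure exploration with a bottleneck objective, for which Du et al. (2021) give different algorithms. Appendix A.3 is a condensed form of the successive elimination argument of Even-Dar et al. (2006) as adapted by Drago et al. (2026), and we claim no new idea there. Appendix A.4 departs from their proof. It reads the sampling budget directly from Equation (8), and it uses Lemma 3.3, which holds for every spanning tree, in place of their spectral bound for chains.
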